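\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\rmax}{$\mathbb R$Max}
\newcommand{\cmod}{$\mathbb C$Mod}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}

\title{On Non-Destructive Antialiasing:\\ Shift Stability versus Noise Gain in Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling makes convolutional networks sensitive to small shifts, and low-pass filtering reduces this sensitivity by discarding fine detail. Leterme et al.\ proposed complex moduli as a remedy that keeps the detail. We study how far this is possible. We measure the information kept by a layer through its \emph{noise gain}: the worst-case mean squared error of recovering the input from outputs corrupted by white Gaussian noise, divided by the noise variance.

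For periodic images, we construct a nonexpansive layer with $R\times R$ filters, made of complex moduli and weak linear outputs, whose noise gain is bounded by an absolute constant. Its sensitivity to a one-pixel shift is $O(\log^{3/2}R/R)$. Both bounds hold for every image. Conversely, bounded gain forces a sensitivity of order at least $1/R$ for any layer with receptive field $R$, and at least $\log R/R$ if the layer consists of moduli and linear outputs. For linear layers, and for max pooling over windows of bounded size, it forces a sensitivity bounded away from zero on large images.

The order $\log R/R$ is exact for moduli when the gain is measured in the limit of vanishing noise. At arbitrary noise levels, a factor $\sqrt{\log R}$ remains open. For signals of dimension one, and of dimension at least three, the optimal orders over all layers are exactly $R^{-1/2}$ and $R^{-1}$, and the same construction attains them.
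\end{abstract}

\section{Introduction}

The first layers of a convolutional neural network (CNN) have two competing tasks. Their output should barely move when the image is shifted by a pixel. It should also retain edges and textures, which are the parts of an image that a one-pixel shift changes most. This paper quantifies the conflict.

\subsection{Motivations and Main Contributions}

Strided convolutions and pooling make CNNs sensitive to small shifts \cite{AW}. A standard remedy inserts low-pass filters before subsampling \cite{Zhang}. Leterme, Polisano, Perrier and Alahari \cite{L22} compared two operators: a real convolution followed by max pooling (\rmax), and the modulus of a complex convolution (\cmod). They proved that \cmod{} is nearly shift invariant when the filter has a narrow frequency band. Under hypotheses on the image, they also bounded the discrepancy between \rmax{} and \cmod.

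Their aim was to gain invariance without giving up high frequencies. In \cite{L24} they ask whether a non-destructive antialiasing method exists, propose \cmod{} as an answer, and support it with classification experiments. Narrow bands alone cannot be the whole answer. If every filter has bandwidth less than $\pi$, the moduli of the grating $\cos(\pi n_1/2+\varphi)$ do not depend on $\varphi$.

To make the question precise, one must say what ``non-destructive'' means. Injectivity is too weak: multiplication by a tiny constant is injective and has a tiny shift sensitivity. A uniform lower Lipschitz bound is too strong, since it directly contradicts shift stability. We use the intermediate criterion that is customary for linear frames \cite{GVT}. We add white noise to the output and ask how much it is amplified in the best reconstruction of the input. A family of layers is \emph{non-destructive} if this noise gain stays bounded, for all inputs and all noise levels.

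Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\
\hline
Lower bound, linear or \rmax{} with bounded windows & $1$ & $1$ & $1$\\
Lower bound, any layer & $R^{-1/2}$ & $1/R$ & $1/R$\\
Lower bound, \cmod{} layers & $R^{-1/2}$ & $\log R/R$ & $1/R$\\
Attained by a nonexpansive \cmod{} layer & $R^{-1/2}$ & $\log^{3/2}R/R$ & $1/R$\\
\hline
\end{tabular}
\caption{Order of the one-pixel shift sensitivity of a layer with receptive field $R$ and bounded noise gain, on large periodic signals of dimension $d$. Here \cmod{} layers may contain linear outputs. For $d=2$, the order $\log R/R$ is attained if the gain is measured in the limit of vanishing noise.}
\label{tab}
\end{table}

Non-destructive antialiasing is therefore possible for every image, with a sensitivity within logarithms of the limit for arbitrary layers. Convolution followed by $3\times3$ max pooling cannot achieve a vanishing sensitivity with bounded gain, whatever the filters. This gives a theoretical reason for replacing \rmax{} by \cmod. The bank we construct differs from that of \cite{L22,L24} in one essential way: it contains filters of all dyadic bandwidths, the wider ones with smaller weights.

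\subsection{Related Work}

\subsubsection{Invariance and Antialiasing in CNNs}

Mallat \cite{Mallat} and Wiatowski and B\"olcskei \cite{WB} proved translation invariance results for deep feature extractors on continuous domains. King et al.\ \cite{King} recently bounded the sensitivity of pooling operators to more general group actions. Discrete architectures can be made exactly invariant by choosing the sampling grid from the whole image \cite{CD}, or by combining ideal low-pass filters with polynomial activations \cite{MMS}. These results do not concern the accuracy with which the input can be recovered.

\subsubsection{Recovery from Moduli and Pooled Features}

Recovery from moduli is the phase retrieval problem. Uniqueness holds for certain wavelet transforms \cite{MW}, but uniform stability fails in infinite dimension \cite{CCD}. For local measurements, worst-case stability degrades with the signal size \cite{IMP}. For Gabor measurements, it is governed by the connectivity of the spectrogram \cite{GR}. Lipschitz bounds for pooled features are studied in \cite{BSL,CIMP}, and Cram\'er--Rao bounds for phase retrieval in \cite{BCMN}.

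We borrow several ideas. Recovering pieces of a signal up to phases, and then synchronizing those phases, is the strategy of \cite{ABFM,IPSV}. The role of dimension in synchronization on grids was studied in \cite{AMMSS}. Our lower bound for \cmod{} rotates phases collectively, as in the Mermin--Wagner argument \cite{MerW}. It combines this with the van Trees inequality \cite{GL} and a doubling cascade of the type introduced by Kahane \cite{Kahane}.

To our knowledge, the following points have not been addressed before.
\begin{itemize}
\item Whether a layer can be nearly shift invariant and have bounded noise gain on every input.
\item How large its receptive field must then be.
\item Whether max pooling and the modulus differ in this respect.
\end{itemize}

\subsection{Paper Outline}

Images are elements of $\R^\Omega$, where $\Omega=(\Z/N\Z)^d$. We write $T_pX[n]=X[n-p]$, and $e_1,\dots,e_d$ for the unit vectors. Throughout, $R=2^J$ with $J\ge1$, and $N$ is a multiple of $4R$.

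A \emph{layer} is a measurable map $\Phi$ from $\R^\Omega$ to a Euclidean space, whose coordinates are called outputs. It has \emph{receptive field} $R$ if each output depends only on the pixels of some cube of side $R$. It is \emph{nonexpansive} if it is $1$-Lipschitz. It is \emph{$\varepsilon$-stable}, for $\varepsilon>0$, if
\begin{equation}
\|\Phi(T_{e_a}X)-\Phi(X)\|\le\varepsilon\|X\|\qquad\text{for all }X\text{ and }a=1,\dots,d.
\end{equation}
An integer shift $p$ then moves the output by at most $\varepsilon\|p\|_1\|X\|$.

Let $Z$ be a standard Gaussian vector in the output space. For a family of measurable decoders $D=(D_\sigma)_{\sigma>0}$, put
\[
r_D(X,\sigma)=\frac{\E\|D_\sigma(\Phi(X)+\sigma Z)-X\|^2}{\sigma^2N^d}.
\]
The \emph{noise gain} and the \emph{small-noise gain} of $\Phi$ are
\begin{equation}
A(\Phi)=\inf_D\,\sup_X\,\sup_{\sigma>0}r_D(X,\sigma),\qquad
A_0(\Phi)=\inf_D\,\sup_X\,\limsup_{\sigma\to0}r_D(X,\sigma).
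\end{equation}
Thus $A_0\le A$, and the identity has $A=1$.

We single out two classes of layers.
\begin{itemize}
\item In an \emph{\rmax{} layer with window size $\ell$}, each output has the form $\max_{p\in P}\ip{X}{T_pV}$, or is the positive part of such a maximum. Here $V$ is a real filter and $1\le|P|\le\ell$. Both $V$ and $P$ may depend on the output. Linear layers are included, with $\ell=1$.
\item In a \emph{\cmod{} layer}, each output is either $|\ip XW|$ with $W$ complex, or $\ip XV$ with $V$ real. Some linear outputs are unavoidable, because moduli cannot distinguish $X$ from $-X$.
\end{itemize}

Section~\ref{sec:limits} proves the lower bounds for arbitrary layers and for \rmax. Section~\ref{sec:construction} constructs the non-destructive layer. Section~\ref{sec:barrier} proves the logarithmic lower bound for \cmod{} on images. None of the lower bounds assumes nonexpansiveness, weight sharing or a bound on the number of outputs.

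\section{Limits for Arbitrary Layers and for \rmax}\label{sec:limits}

\subsection{Notations}

Norms are Euclidean unless indicated. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Any other dependence is shown by a subscript.

The \emph{isolated patches} are the $(N/2R)^d$ cubes $x+\{0,\dots,R-1\}^d$ with $x\in2R\Z^d$. A cube of side $R$ meets at most one of them. We also use the window
\begin{equation}\label{eq:window}
\omega[n]=\prod_{a=1}^d\sin(\pi n_a/R)\quad\text{on }\{0,\dots,R-1\}^d,
\end{equation}
extended by zero. It changes by at most $\pi/R$ between adjacent pixels. The squares of its translates by $(R/2)\Z^d$ sum to $1$.

\subsection{Arbitrary Layers}

A layer that sends a large subspace to outputs of small energy has a large gain.

\begin{lemma}\label{lem:capacity}
Let $X$ be a standard Gaussian vector in a subspace of $\R^\Omega$ of dimension $k$. If $\E\|\Phi(X)-\Phi(0)\|^2\le b^2k$ with $b>0$, then $A(\Phi)\ge k/(\mathrm e\,b^2N^d)$.
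\end{lemma}
\begin{proof}See Appendix~\ref{app:capacity}.\end{proof}

\begin{theorem}[Arbitrary layers]\label{th:general}
Every $\varepsilon$-stable layer with receptive field $R$ satisfies
\[
A(\Phi)\ge\frac{c}{\varepsilon^2R^{\min(d,2)}}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

Nothing is assumed about how the outputs are computed. The theorem therefore also covers deep networks whose overall receptive field is $R$.

\subsection{\rmax{} Layers}

On a grating, a maximum over $\ell$ points is a nonconstant function of the phase. This is the origin of the gap between \rmax{} and \cmod{} found in \cite{L22}. On a fixed proportion of frequencies, an \rmax{} layer can therefore be stable only by attenuating them.

\begin{theorem}[\rmax{} layers]\label{th:rmax}
For each $\ell$ there are $c_\ell>0$ and $N_\ell$ with the following property. If $N\ge N_\ell$, every $\varepsilon$-stable \rmax{} layer with window size $\ell$ satisfies $A(\Phi)\ge c_\ell/\varepsilon^2$, whatever its receptive field.
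\end{theorem}
\begin{proof}See Appendix~\ref{app:rmax}.\end{proof}

\begin{remark}
A layer that averages after a nonlinearity, as in \cite{Zhang}, is not an \rmax{} layer. Only Theorem~\ref{th:general} applies to it.
\end{remark}

\section{A Non-Destructive \cmod{} Layer}\label{sec:construction}

\subsection{Intuition}

This subsection is heuristic. Divide the $R^d$ frequencies of a patch into dyadic cubes of side $2^j$. Suppose that the Fourier coefficients in each cube are measured up to a common phase, with weight $w_j$. A one-pixel shift is almost a common phase on such a cube. Level $j$ therefore contributes about $w_j2^j/R$ to the shift sensitivity. This is the mechanism of \cite[Theorem~1]{L22}.

The wide bands must receive small weights, which seems to amplify the noise. However, once the children of a cube are known up to phase, only a bounded number of parameters remain to be found. Each costs a squared error of about $\sigma^2/w_j^2$, however many coefficients it multiplies. We thus expect
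\[
\varepsilon^2\approx R^{-2}\sum_j4^jw_j^2,\qquad A_0\approx\sum_j2^{-jd}w_j^{-2}.
\]
The least possible product of these two quantities is $R^{-2}\bigl(\sum_j2^{j(1-d/2)}\bigr)^2$. All levels contribute equally exactly when $d=2$.

The difficulty is that errors made on the children enter the estimate of the parent. Losing a constant factor per level would cost a power of $R$. We need a merging step that loses only a factor $1+O(1/J)$ on average.

\subsection{Measuring a Band up to a Phase}

For $z,u\in\C^n$, and a standard complex Gaussian vector $g$, let
\[
\Delta(z,u)=\min_{\varphi}\|z-\mathrm e^{i\varphi}u\|,\qquad
\rho(z,u)^2=\E\bigl(|\ip zg|-|\ip ug|\bigr)^2.
\]
Write $|\ip zu|=t\|z\|\|u\|$ with $t\in[0,1]$. The classical formula for the correlation of two Rayleigh variables reads
\begin{equation}\label{eq:rho}
\rho(z,u)^2=\|z\|^2+\|u\|^2-2\|z\|\|u\|\beta(t),\qquad
\beta(t)=\frac\pi4\sum_{k\ge0}\binom{1/2}{k}^2t^{2k}.
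\end{equation}
It follows by expanding $\sqrt x$ in Laguerre polynomials. We have $\pi/4\le\beta\le\beta(1)=1$, and
\begin{equation}\label{eq:beta}
\beta(t')-\beta(t)\ge\frac\pi{16}(t'^2-t^2)\quad\text{for }t\le t',
\qquad\text{hence}\qquad
\frac\pi{16}\Delta^2\le\rho^2\le\Delta^2.
\end{equation}

The next lemma is a standard type of uniform concentration; compare \cite{HLV} for real measurements.

\begin{lemma}\label{lem:rip}
For $n\ge1$ and $0<\delta\le1/2$, there are $m\le Cn\delta^{-2}\log(2n/\delta)$ vectors $g_1,\dots,g_m\in\C^n$ such that $\Psi(z)=m^{-1/2}(|\ip z{g_t}|)_{t\le m}$ satisfies
\begin{equation}\label{eq:rip}
(1-\delta)\rho(z,u)^2\le\|\Psi(z)-\Psi(u)\|^2\le(1+\delta)\rho(z,u)^2\qquad\text{for all }z,u\in\C^n.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:rip}.\end{proof}

\subsection{Merging Bands}

We represent what is known about a band by a complex line. The error is the distance from the true coefficient vector to that line.

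\begin{lemma}\label{lem:merge}
Let $\Psi$ satisfy \eqref{eq:rip}, and let $F\subset\C^n$ be a complex subspace of dimension $2^d$. Let $z\in\C^n$, $\eta=\dist(z,F)$ and $s>0$. Let $\hat u$ minimize $\|\Psi(z)+sZ-\Psi(u)\|$ over $u\in F$, and let $\Lambda\subset F$ be a complex line containing $\hat u$, both chosen measurably. Then, for every $\lambda\in(0,1]$,
\begin{equation}\label{eq:merge1}
\E\dist(z,\Lambda)^2\le(1+C\delta+\lambda)\eta^2+Cs^2/\lambda.
\end{equation}
If moreover $\eta^2\le\|z\|^2/2$, then
\begin{equation}\label{eq:merge2}
\E\dist(z,\Lambda)^2\le(1+C\delta)\eta^2+Cs^2.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:merge}.\end{proof}

Neither bound depends on $n$ or on the size of $z$.

\subsection{The Layer}

Let $y$ be a real array on $\{0,\dots,R-1\}^d$, and let $z$ be its unitary discrete Fourier transform, indexed by the same cube. A \emph{band of level $j$} is a dyadic subcube $Q$ of side $2^j$, and $z_Q$ is the restriction of $z$ to $Q$. Let $\Psi_j$ be given by Lemma~\ref{lem:rip} with $n=2^{jd}$ and $\delta=1/(2J)$. For positive weights $w_1,\dots,w_J$, define
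\[
\mathcal E(y)=\Bigl(\bigl(w_j\Psi_j(z_Q)\bigr)_{1\le j\le J,\ Q\text{ of level }j},\ \ w_Jy\Bigr).
\]
The layer applies $\mathcal E$ to overlapping windowed patches:
\begin{equation}\label{eq:layer}
\Phi(X)=\bigl(\mathcal E(y_x)\bigr)_{x},\qquad y_x[n]=\omega[n]X[x+n],\qquad x\in\tfrac R2\Z^d/N\Z^d.
\end{equation}
This is a convolutional \cmod{} layer with receptive field $R$ and stride $R/2$. It has at most $CJ^4$ outputs per pixel. Each complex filter is $\omega$ times a trigonometric polynomial whose frequencies lie in one band.

\begin{proposition}\label{prop:layer}
Suppose that $\sum_jw_j^2\le1/3$, and put $\gamma_j=2^{-jd/2}/w_j$. The layer \eqref{eq:layer} is nonexpansive and $\varepsilon$-stable, with
\[
\varepsilon^2=\frac C{R^2}\Bigl(1+\sum_j4^jw_j^2\Bigr),\qquad
A(\Phi)\le C\Bigl(\sum_j\gamma_j\Bigr)^2,\qquad
A_0(\Phi)\le C\sum_j\gamma_j^2.
\]
One decoder, independent of $\sigma$, achieves both bounds.
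\end{proposition}
\begin{proof}See Appendix~\ref{app:layer}.\end{proof}

We can now state the main result.

\begin{theorem}[Non-destructive antialiasing]\label{th:upper}
There is a nonexpansive convolutional \cmod{} layer with receptive field $R$, stride $R/2$ and at most $C\log^4R$ outputs per pixel, which satisfies $A(\Phi)\le C$ and is $\varepsilon$-stable with
\[
\varepsilon=C\cdot\begin{cases}R^{-1/2}&\text{if }d=1,\\ R^{-1}\log^{3/2}R&\text{if }d=2,\\ R^{-1}&\text{if }d\ge3.\end{cases}
\]
For $d=2$, another choice of weights gives $\varepsilon=CR^{-1}\log R$, with $A_0(\Phi)\le C$ and $A(\Phi)\le C\log R$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:layer} with a small constant multiple of the following weights. In each case $\sum_jw_j^2\le C$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l|l}
 & w_j & \gamma_j & \sum_j4^jw_j^2\\ \hline
d=1 & 2^{-j/2+\min(j,J-j)/4} & 2^{-\min(j,J-j)/4} & \le CR\\
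d=2 & \min(J2^{-j},2^{-j/2}) & \max(J^{-1},2^{-j/2}) & \le J^3\\
d\ge3 & 2^{-5j/4} & \le2^{-j/4} & \le C\\
d=2 & \min(\sqrt J\,2^{-j},2^{-j/2}) & \max(J^{-1/2},2^{-j/2}) & \le J^2
\end{array}
\]
In the first three rows, $\sum_j\gamma_j\le C$. In the last row, $\sum_j\gamma_j^2\le2$ and $\sum_j\gamma_j\le C\sqrt J$.
\end{proof}

By Theorem~\ref{th:general}, these orders are optimal among all layers when $d\neq2$.

\section{A Logarithmic Barrier for \cmod{} on Images}\label{sec:barrier}

In this section $d=2$, $R\ge64$, and $\Phi$ is any $\varepsilon$-stable \cmod{} layer with receptive field $R$. We make no Gabor hypothesis on its filters.

\subsection{Stable Moduli Have Narrow Bands}

Let $B=\{R/8,\dots,R/4-1\}^2$. For $z\in\C^B$, define the real array
\[
y(z)[n]=\frac{\sqrt2}{R}\Real\sum_{k\in B}z_k\mathrm e^{2\pi ik\cdot n/R},\qquad n\in\{0,\dots,R-1\}^2.
\]
Then $\|y(z)\|=\|z\|$. Fix an isolated patch, and consider the image equal to $\omega\,y(z)$ on it and to zero elsewhere. The $t$-th output of $\Phi$ on this image is $|\zeta_t(z)|$, or $\zeta_t(z)$ if the output is linear, where
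\begin{equation}\label{eq:zeta}
\zeta_t(z)=\sum_{k\in B}p_{tk}z_k+\overline{\sum_{k\in B}q_{tk}z_k}.
\end{equation}
For linear outputs $p_t=q_t$. For the others, conjugating $\zeta_t$ exchanges $p_t$ and $q_t$. We may therefore assume $\|q_t\|\le\|p_t\|$.

The following is an averaged converse of \cite[Theorem~1]{L22}.

\begin{lemma}\label{lem:band}
There are frequencies $\theta_t\in B$ such that
\[
\sum_t\Bigl(\sum_{k\in B}|p_{tk}|^2\|k-\theta_t\|^2+R^2\|q_t\|^2\Bigr)\le C\varepsilon^2R^4.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:band}.\end{proof}

\subsection{A Multifractal Spectrum}

Lemma~\ref{lem:band} is a budget that the layer must share between bandwidths. We now build a power spectrum for which a phase rotation at one scale is detected mainly by the part of the budget spent at that scale.

Let $L$ satisfy $4^L\le R/16<4^{L+1}$, and let $S=\{0,\dots,4^L-1\}^2$. Subdivide $S$ repeatedly into $4\times4$ equal squares. Define a probability measure $\mu$ on $S$ by splitting the mass of each square among its children in the proportions
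\[
\frac1{68}\begin{pmatrix}1&1&1&1\\1&14&14&1\\1&14&14&1\\1&1&1&1\end{pmatrix}.
\]
Extend $\mu$ by zero to $\Z^2$. For $0\le j<L$, let $\mathcal P_j$ be the set of the $16^{L-j-1}$ squares of side $4^{j+1}$. For each such square $P$, choose two central children $Q^+$ and $Q^-$, and put
\[
f_P=\frac{\mathbf 1_{Q^+}-\mathbf 1_{Q^-}}{\sqrt{2\mu(Q^+)}}.
\]
Each $f_P$ has mean zero, is supported in $P$, and is constant on the children of $P$. These functions are thus orthonormal in $L^2(\mu)$.

\begin{lemma}\label{lem:cascade}
For $h\in\Z^2$, let $F_j(h)=\max_{P\in\mathcal P_j}\sum_v\mu(v)\bigl(f_P(v)-f_P(v+h)\bigr)^2$. Then
\[
\sum_{j=0}^{L-1}16^jF_j(h)\le C\|h\|^2.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cascade}.\end{proof}

The constant does not depend on $L$. The proportions were chosen so that $14<16<68/4$. The first inequality controls the squares smaller than $h$, and the second controls the larger ones.

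\subsection{Lower Bound on the Noise Gain}

We use the following form of the van Trees inequality.

\begin{lemma}\label{lem:vt}
Let $\varphi$ be uniform on a finite-dimensional torus, and let $X(\varphi)$ be a smooth family of images. Let $(\partial_\alpha)$ be finitely many constant vector fields on the torus, and let $(H_\alpha(\varphi))$ be a smooth orthonormal family in $\R^\Omega$. Suppose that $\E\ip{\partial_\alpha X}{H_\alpha}\ge b>0$ for every $\alpha$. Then every Lipschitz layer satisfies
\[
N^dA_0(\Phi)\ge b^2\sum_\alpha\frac1{\E\|\partial_\alpha\Phi(X)\|^2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:vt}.\end{proof}

\begin{theorem}[Logarithmic barrier]\label{th:barrier}
Let $d=2$ and $R\ge64$. Every $\varepsilon$-stable \cmod{} layer with receptive field $R$ satisfies
\[
A(\Phi)\ge A_0(\Phi)\ge c\Bigl(\frac{\log R}{\varepsilon R}\Bigr)^2.
\]
\end{theorem}

\begin{proof}
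On each isolated patch we place the image $\omega\,y(z)$ with
\[
z_k=\sqrt{\mu(k-\tau)}\,\mathrm e^{i\varphi_k}.
\]
The phases are uniform and independent, also across patches. The offset $\tau\in(R/8,R/8)+S$ will be chosen separately for each patch. Note that $\tau+S\subset B$.

Fix a patch and a square $P$, and write $f=f_P(\cdot-\tau)$. Define $\partial_P=\sum_kf(k)\,\partial/\partial\varphi_k$. Let $H_P$ be the image equal to $y(ifz)$ on the patch and to zero elsewhere. The $H_P$ are orthonormal, over all squares and all patches. We have $\partial_PX=\omega H_P$, and $\E H_P[n]^2=R^{-2}$ on the patch. Hence
\[
\E\ip{\partial_PX}{H_P}=R^{-2}\sum_n\omega[n]\ge c.
\]

We next bound $I_P=\E\|\partial_P\Phi(X)\|^2$. Each output sees at most one patch, so \eqref{eq:zeta} applies. A rotation does not change the modulus, so $\bigl|\partial_P|\zeta_t|\bigr|\le|\partial_P\zeta_t-if(\theta_t)\zeta_t|$ almost everywhere. By orthogonality of the variables $\mathrm e^{\pm i\varphi_k}$,
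\begin{equation}\label{eq:fisher}
I_P\le\sum_t\sum_{k\in B}\mu(k-\tau)\Bigl(|p_{tk}|^2\bigl(f(k)-f(\theta_t)\bigr)^2+|q_{tk}|^2\bigl(f(k)+f(\theta_t)\bigr)^2\Bigr).
\end{equation}
This bound also covers the linear outputs, because there $p_t=q_t$ and $(a-b)^2+(a+b)^2\ge2a^2$.

Now average over the $16^L$ values of $\tau$. Bound the sum over these values by the sum over $\Z^2$, and use $(a+b)^2\le8a^2+2(a-b)^2$. For $P\in\mathcal P_j$, the average of $I_P$ is at most $16^{-j}b_j$, where
\[
b_j=16^{j-L}\sum_t\sum_{k\in B}\Bigl(\bigl(|p_{tk}|^2+2|q_{tk}|^2\bigr)F_j(\theta_t-k)+8|q_{tk}|^2\Bigr).
\]
Since $\|\theta_t-k\|\le R$ and $cR^2\le16^L\le R^2$, Lemmas~\ref{lem:cascade} and~\ref{lem:band} give
\[
\sum_jb_j\le C\,16^{-L}\varepsilon^2R^4\le C\varepsilon^2R^2.
\]
By the Jensen and Cauchy--Schwarz inequalities, some $\tau$ therefore satisfies
\[
\sum_P\frac1{I_P}\ge\sum_{j=0}^{L-1}16^{L-j-1}\,\frac{16^j}{b_j}\ge\frac{16^{L-1}L^2}{\sum_jb_j}\ge\frac{cL^2}{\varepsilon^2}.
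\]
Choose such an offset for each of the $(N/2R)^2$ patches, and apply Lemma~\ref{lem:vt}. The result follows because $L\ge c\log R$.
\end{proof}

\section{Conclusion}

A single layer of complex moduli and weak linear outputs can be nearly shift invariant while allowing every image to be recovered with bounded noise gain. Linear filtering and max pooling over bounded windows cannot do this. For $d\ne2$, the construction has the optimal order among all layers. For images, it is optimal up to logarithms, and Theorems~\ref{th:upper} and~\ref{th:barrier} identify $\log R/R$ as the exact order for \cmod{} layers of bounded small-noise gain.

Two gaps remain for images when all noise levels are considered. For \cmod{} layers, the optimal order lies between $\log R/R$ and $\log^{3/2}R/R$. For arbitrary layers, we have not shown that $1/R$ is attained. The results also concern orders of growth only: the constants are not optimized, and we make no claim about the filters that training would select.

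\appendix
\section{Appendix -- Proofs}

\subsection{Proof of Lemma~\ref{lem:capacity}}\label{app:capacity}

Take $\sigma=b$ and $Y=\Phi(X)+\sigma Z$. The mutual information $I(X;Y)$ is at most the mean relative entropy of the law of $Y$ given $X$ with respect to the law of $\Phi(0)+\sigma Z$. Thus
\[
I(X;Y)\le\frac{\E\|\Phi(X)-\Phi(0)\|^2}{2\sigma^2}\le\frac k2.
\]
The Gaussian rate--distortion bound \cite[Chapter~10]{CT} states that every decoder satisfies $\E\|D(Y)-X\|^2\ge k\exp(-2I(X;Y)/k)$. The right side is at least $k/\mathrm e$. \qed

\subsection{Proof of Theorem~\ref{th:general}}\label{app:general}

We prove the bound with $R^d$ and with $R^2$ separately.

\emph{Moving spikes.} We use Assouad's method. For each $x\in2R\Z^d/N\Z^d$, put a unit spike at $x$ or at $x+e_1$, according to independent fair bits. An output sees at most one pair $\{x,x+e_1\}$. The outputs that see this pair take the same values as if all other spikes were absent. Flipping one bit therefore moves $\Phi(X)$ by at most $\varepsilon$.

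Take $\sigma=\varepsilon$. Given the other bits, the two possible laws of the observation are at total variation distance at most $1/2$. Any estimate of $X[x]\in\{0,1\}$ thus has mean squared error at least $1/16$. Summing over $x$ gives $A(\Phi)\ge c/(\varepsilon^2R^d)$.

\emph{Isolated patches.} Let $U$ be supported in a cube of side $R$. An output that sees this cube does not see its translate by $2Re_1$, so it takes the same value on $T_{2Re_1}U$ as on $0$. The other outputs take the same value on $U$ as on $0$. Hence
\begin{equation}\label{eq:local}
\|\Phi(U)-\Phi(0)\|\le\|\Phi(U)-\Phi(T_{2Re_1}U)\|\le2R\varepsilon\|U\|.
\end{equation}
Each output sees at most one isolated patch. Summing squares shows that $\|\Phi(X)-\Phi(0)\|\le2R\varepsilon\|X\|$ whenever $X$ is supported in the union of these patches. Such images form a subspace of dimension $(N/2)^d$. Lemma~\ref{lem:capacity} gives $A(\Phi)\ge c/(\varepsilon^2R^2)$. \qed

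\subsection{Proof of Theorem~\ref{th:rmax}}\label{app:rmax}

Let $\mathcal G$ consist of the functions $\varphi\mapsto\max_{1\le l\le\ell}\cos(\varphi+\psi_l)$ and their positive parts. This set is compact in the uniform norm. It contains no constant, since each member equals $1$ on a finite nonempty set. By compactness, there are $K=K_\ell$ and $a_\ell>0$ such that every $g\in\mathcal G$ has a Fourier coefficient of modulus at least $a_\ell$, of some order $k\in\{1,\dots,K\}$.

Let $\Theta$ be the set of frequencies $\theta\in(2\pi/N)\{0,\dots,N-1\}^d$ with $\pi/(2K)\le\theta_1<\pi/K$. If $N\ge8K$, then $|\Theta|\ge N^d/(8K)$. For $\theta\in\Theta$ and $1\le k\le K$ we have $|\mathrm e^{ik\theta_1}-1|\ge1/K$. For uniform $\varphi$, Parseval's identity gives
\[
\E\bigl(g(\varphi-\theta_1)-g(\varphi)\bigr)^2\ge(a_\ell/K)^2\qquad\text{for all }g\in\mathcal G.
\]

Consider the unit vectors $X_\varphi[n]=\sqrt{2/N^d}\cos(\theta\cdot n+\varphi)$. They span a plane $F_\theta$, and $T_{e_1}X_\varphi=X_{\varphi-\theta_1}$. Let $v_{t\theta}$ be the norm of the projection of the $t$-th filter on $F_\theta$. The $t$-th output on $X_\varphi$ equals $v_{t\theta}g(\varphi)$ for some $g\in\mathcal G$. Stability therefore yields $\sum_tv_{t\theta}^2\le(K\varepsilon/a_\ell)^2$.

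Finally, let $X$ be standard Gaussian in the orthogonal sum of the planes $F_\theta$, $\theta\in\Theta$. Bound each squared maximum by the sum of the squares of its terms. This gives
\[
\E\|\Phi(X)\|^2\le\ell\sum_t\sum_{\theta\in\Theta}v_{t\theta}^2\le C_\ell\,\varepsilon^2|\Theta|.
\]
Since $\Phi(0)=0$, Lemma~\ref{lem:capacity} concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rip}}\label{app:rip}

Draw the $g_t$ independently from the standard complex Gaussian law. By homogeneity, symmetry and phase invariance, it suffices to treat $\|z\|=1\ge\|u\|$ with $\|z-u\|=\Delta(z,u)>0$. Put $h=(z-u)/\|z-u\|$. Then\[
\frac{|\ip zg|-|\ip ug|}{\Delta(z,u)}=f(g):=\frac{\Real\bigl(\ip hg\,\overline{\ip{z+u}g}\bigr)}{|\ip zg|+|\ip ug|},
\]
with $0/0=0$. By \eqref{eq:beta}, $\E f^2\ge\pi/16$. It is enough to show that the empirical mean of $f^2$ is within $\pi\delta/16$ of $\E f^2$, uniformly.

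Let $\eta=\delta/60$. Define $f_\eta$ by replacing the denominator of $f$ by its maximum with $\eta$. Put
\[
\chi(g)=|\ip hg|^2\bigl(2-|\ip zg|/\eta\bigr)_+.
\]
Then $0\le f^2-f_\eta^2\le\chi$. Since $\mathbb P(|\ip zg|\le2\eta)\le4\eta^2$, Cauchy--Schwarz gives $\E\chi\le6\eta$.

Now let $z,u,h$ range independently over the unit ball. Both $f_\eta^2$ and $\chi$ are bounded by $2|\ip hg|^2$, and so are uniformly subexponential. For fixed parameters, Bernstein's inequality bounds the probability that either empirical mean deviates by more than $\eta$ by $4\exp(-cm\eta^2)$.

Both functions are Lipschitz in the parameters with constant $C(1+\|g\|)^3/\eta$. Their expectations are thus $Cn^{3/2}/\eta$-Lipschitz. By Markov's inequality, so are their empirical means, with probability at least $1/2$. Take a net of mesh $c\eta^2n^{-3/2}$, which has at most $(Cn/\eta)^{Cn}$ points. For $m$ of the stated order, a union bound shows that, with positive probability, both deviations are at most $2\eta$ for all parameters. The deviation for $f^2$ is then at most $10\eta\le\pi\delta/16$. \qed

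\subsection{Proof of Lemma~\ref{lem:merge}}\label{app:merge}

A minimizer exists because $\|\Psi(u)\|^2\ge\|u\|^2/2$. We may assume $z\neq0$.

\emph{Geometry.} Let $z_F$ be the projection of $z$ on $F$, and let $\Lambda_*\subset F$ be a complex line containing it. Put $t_*=\|z_F\|/\|z\|$. Let $\vartheta\in[0,\pi/2]$ be the angle between $\Lambda$ and $\Lambda_*$, and put $t=t_*\cos\vartheta$. Then
\[
\dist(z,\Lambda)^2-\eta^2=\|z\|^2(t_*^2-t^2)=\|z\|^2t_*^2\sin^2\vartheta.
\]
Choose $u_*\in\Lambda_*$ of norm $\|z\|\beta(t_*)$. By \eqref{eq:rho} and the monotonicity of $\beta$, this vector minimizes $\rho(z,\cdot)$ on $F$. In particular, $\rho(z,u_*)\le\rho(z,z_F)\le\eta$. Completing the square in \eqref{eq:rho} gives
\begin{equation}\label{eq:G}
G:=\rho(z,\hat u)^2-\rho(z,u_*)^2=\bigl(\|\hat u\|-\|z\|\beta(t)\bigr)^2+\|z\|^2\bigl(\beta(t_*)^2-\beta(t)^2\bigr).
\end{equation}
By \eqref{eq:beta},
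\begin{equation}\label{eq:excess}
\dist(z,\Lambda)^2-\eta^2\le CG.
\end{equation}

Multiply $\hat u$ by a phase so that $r:=\|\hat u-u_*\|=\Delta(\hat u,u_*)$. The triangle inequality for $\Delta$ and \eqref{eq:beta} give
\begin{equation}\label{eq:r1}
r^2\le C(G+\eta^2).
\end{equation}
We also have
\[
r\le\bigl|\|\hat u\|-\|z\|\beta(t)\bigr|+\|z\|\bigl(\beta(t_*)-\beta(t)\bigr)+\sqrt2\,\|z\|\sin\vartheta.
\]
By \eqref{eq:G}, each of the first two terms is at most $\sqrt G$. If $\eta^2\le\|z\|^2/2$, then $t_*^2\ge1/2$, and \eqref{eq:excess} bounds the third term by $C\sqrt G$. In that case,
\begin{equation}\label{eq:r2}
r^2\le CG.
\end{equation}

\emph{Noise.} The minimality of $\hat u$ gives
\[
\|\Psi(z)-\Psi(\hat u)\|^2\le\|\Psi(z)-\Psi(u_*)\|^2+2s\ip Z{\Psi(\hat u)-\Psi(u_*)}.
\]
Together with \eqref{eq:rip}, this yields, for every $\nu>0$,
\begin{equation}\label{eq:basic}
\tfrac12G\le2\delta\eta^2+\nu r^2+M_\nu,\qquad
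M_\nu=\sup_{u\in F}\Bigl(2s\ip Z{\Psi(u)-\Psi(u_*)}-\nu\|u-u_*\|^2\Bigr).
\end{equation}
We use the Sudakov--Fernique inequality in the following form \cite{Chat}. If two separable Gaussian processes have the same means, and the increments of the first have smaller variances, then its expected supremum is smaller. The map $\Psi$ is $\sqrt2$-Lipschitz. With $Z'$ standard Gaussian in $F\simeq\R^{2^{d+1}}$, we obtain
\[
\E M_\nu\le\E\sup_{v\in F}\bigl(2\sqrt2\,s\Real\ip{Z'}v-\nu\|v\|^2\bigr)=2^{d+2}s^2/\nu.
\]

Insert \eqref{eq:r1} in \eqref{eq:basic} with $\nu=c\lambda$. For $c$ small enough, the term in $G$ on the right is absorbed, and \eqref{eq:excess} gives \eqref{eq:merge1}. Using \eqref{eq:r2} instead, with $\nu=c$, gives \eqref{eq:merge2}. \qed

\subsection{Proof of Proposition~\ref{prop:layer}}\label{app:layer}

\emph{Nonexpansiveness.} The bands of each level partition the frequencies. By \eqref{eq:rip}, the squared Lipschitz constant of $\mathcal E$ is at most $\frac32\sum_jw_j^2+w_J^2\le1$. The map $X\mapsto(y_x)_x$ is an isometry, by the property of $\omega$ stated after \eqref{eq:window}.

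\emph{Stability.} Let $T$ be the cyclic shift of a patch in direction $e_a$. It multiplies $z_k$ by $\mathrm e^{-2\pi ik_a/R}$. On a band of level $j$, this factor is within $2\pi2^j/R$ of a constant phase. Since $\Psi_j$ is phase invariant and $\|Ty-y\|\le2\|y\|$,
\[
\|\mathcal E(Ty)-\mathcal E(y)\|^2\le CR^{-2}\sum_j4^jw_j^2\,\|y\|^2.
\]
Let $y'_x$ be the windowed patches of $T_{e_a}X$. For $n_a\ge1$,
\[
(y'_x-Ty_x)[n]=(\omega[n]-\omega[n-e_a])\,X[x+n-e_a].
\]
For $n_a=0$, we have $y'_x[n]=0$, while $Ty_x[n]$ is a pixel of the opposite face multiplied by at most $\pi/R$. Each pixel belongs to $2^d$ patches, so
\[
\sum_x\|y'_x-Ty_x\|^2\le2^d(\pi/R)^2\|X\|^2.
\]
The stated value of $\varepsilon$ follows from the triangle inequality.

\emph{Decoder.} Fix a patch $y$ with Fourier transform $z$. For each band $Q$ we construct a complex line $\Lambda_Q\subset\C^Q$. At level $0$ we take $\Lambda_Q=\C$. At level $j\ge1$, let $F_Q$ be the direct sum of the lines of the $2^d$ children of $Q$. Divide the observed outputs of $Q$ by $w_j$, which gives $\Psi_j(z_Q)+(\sigma/w_j)Z_Q$. Then define $\Lambda_Q$ by least squares on $F_Q$, as in Lemma~\ref{lem:merge}.

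To finish, divide the observed linear outputs by $w_J$, take their Fourier transform, and project it on the line of level $J$. Let $\hat y$ be the real part of the inverse transform. None of these steps uses $\sigma$.

\emph{Error at any noise level.} Put
\[
L_j=\sum_{Q\text{ of level }j}\E\dist(z_Q,\Lambda_Q)^2,
\]
so that $L_0=0$. The quantity $\dist(z_Q,F_Q)^2$ is the sum of the squared errors of the children of $Q$. The noise $Z_Q$ is independent of $F_Q$. There are $R^d2^{-jd}$ bands of level $j$. Applying \eqref{eq:merge1} conditionally on $F_Q$ gives
\[
L_j\le(1+C/J+\lambda_j)L_{j-1}+C\sigma^2R^d\gamma_j^2/\lambda_j.
\]
Choose $\lambda_j=\gamma_j/\sum_l\gamma_l$. The product of the factors $1+C/J+\lambda_j$ is then bounded, and
\begin{equation}\label{eq:Lj}
L_j\le C\sigma^2R^d\Bigl(\sum_l\gamma_l\Bigr)^2\qquad\text{for all }j.
\end{equation}
The noise on the linear outputs is independent of the last line. Its projection on that line has mean square $\sigma^2/w_J^2=\sigma^2R^d\gamma_J^2$. Thus
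\begin{equation}\label{eq:patch}
\E\|\hat y-y\|^2\le L_J+\sigma^2R^d\gamma_J^2.
\end{equation}

\emph{Error as $\sigma\to0$.} Keep $y$ fixed. A band with $z_Q=0$ has no error. If $z_Q\ne0$, then \eqref{eq:Lj} and Markov's inequality show that the event $\dist(z_Q,F_Q)^2>\|z_Q\|^2/2$ has probability $O(\sigma^2)$. On this event we use \eqref{eq:merge1} with $\lambda=\delta$, and on its complement we use \eqref{eq:merge2}. This gives
\[
L_j\le(1+C/J)L_{j-1}+C\sigma^2R^d\gamma_j^2+O(\sigma^4),
\]
where the last constant depends on $y$ and on the layer. Hence $\limsup_{\sigma\to0}L_J/\sigma^2\le CR^d\sum_j\gamma_j^2$.

Finally, apply the adjoint of the isometry $X\mapsto(y_x)_x$ to $(\hat y_x)_x$. The resulting squared error is at most the sum of the errors on the $(2N/R)^d$ patches. Both bounds follow from \eqref{eq:patch}. \qed

\subsection{Proof of Lemma~\ref{lem:band}}\label{app:band}

\emph{Cyclic shifts.} Let $T$ be the cyclic shift of the patch in direction $e_a$. The difference $U=\omega\,Ty-T_{e_a}(\omega y)$ is supported in a cube of side $R$, and $\|U\|\le(\pi/R)\|y\|$. A \cmod{} layer satisfies $\Phi(0)=0$ and $\|\Phi(X+U)-\Phi(X)\|\le\|\Phi(U)\|$. By \eqref{eq:local} and stability,
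\[
\|\Phi(\omega\,Ty)-\Phi(\omega y)\|\le(2\pi+1)\varepsilon\|y\|.
\]
For $y=y(z)$, the shift $T$ replaces $z$ by $z^a$, where $z^a_k=\lambda_kz_k$ and $\lambda_k=\mathrm e^{-2\pi ik_a/R}$. Let $z$ be standard complex Gaussian in $\C^B$, and put
\[
\eta_t^2=\sum_{a=1}^2\E\bigl(|\zeta_t(z^a)|-|\zeta_t(z)|\bigr)^2.
\]
Taking the modulus of a linear output can only reduce differences. Therefore
\begin{equation}\label{eq:etasum}
\sum_t\eta_t^2\le C\varepsilon^2R^2.
\end{equation}

\emph{One output.} Drop the index $t$. We may assume $p\ne0$. Let $\Gamma=|\zeta(z^a)|^2-|\zeta(z)|^2$. The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent, with constants independent of the dimension \cite[Chapter~5]{Janson}. Since $\E|\zeta|^2\le2\|p\|^2$, Cauchy--Schwarz gives
\[
\|\Gamma\|_{L^2}\le C\|\Gamma\|_{L^1}\le C\eta\|p\|.
\]
Expanding \eqref{eq:zeta}, with $s_{kl}=(p_kq_l+p_lq_k)/2$, we find
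\[
\Gamma=\sum_{k,l}(p_k\bar p_l+q_k\bar q_l)(\lambda_k\bar\lambda_l-1)z_k\bar z_l+2\Real\sum_{k,l}s_{kl}(\lambda_k\lambda_l-1)z_kz_l.
\]
The first sum has no diagonal terms. Orthogonality of the monomials gives
\[
\E\Gamma^2=\sum_{k,l}|p_k\bar p_l+q_k\bar q_l|^2|\lambda_k-\lambda_l|^2+4\sum_{k,l}|s_{kl}|^2|\lambda_k\lambda_l-1|^2.
\]
By the choice of $B$, we have $|\lambda_k\lambda_l-1|\ge\sqrt2$. Also $\sum|s_{kl}|^2\ge\|p\|^2\|q\|^2/2$. The second sum therefore gives $\|q\|\le C\eta$. The first sum then gives
\[
\Bigl(\sum_{k,l}|p_k|^2|p_l|^2|\lambda_k-\lambda_l|^2\Bigr)^{1/2}\le C\eta\|p\|+2\|q\|^2\le C\eta\|p\|.
\]
Now use $|\lambda_k-\lambda_l|\ge4|k_a-l_a|/R$, and add the two directions. Averaging over $l$ with weights $|p_l|^2/\|p\|^2$ shows that some $\theta\in B$ satisfies
\[
\sum_k|p_k|^2\|k-\theta\|^2\le CR^2\eta^2.
\]
Summing over $t$ and using \eqref{eq:etasum} completes the proof. \qed

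\subsection{Proof of Lemma~\ref{lem:cascade}}\label{app:cascade}

All squares below belong to the subdivision of $S$. Two squares of equal side are \emph{neighbors} if they coincide or touch along an edge or at a corner. We use two facts.

First, the masses of neighbors differ by a factor of at most $14$. This is clear if they have the same parent. Otherwise, their parents are neighbors, and each square lies on the boundary of its parent. Both then receive the fraction $1/68$, and induction applies.

Second, in a square of side $4^j$, the strip of width $4^i\le4^j$ along one side carries the fraction $(4/68)^{j-i}=17^{i-j}$ of the mass.

Let $h\ne0$, and let $i\ge0$ be minimal with $4^i\ge\|h\|_\infty$. Let $Q$ have side $4^j$, and consider the symmetric difference $Q\,\triangle\,(Q-h)$.

Suppose that $j\ge i$. A point of $S$ in this difference belongs to a neighbor of $Q$, and leaves that neighbor when translated by $h$. It therefore lies in one of the four strips of width $4^i$ of that neighbor. Hence
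\[
\mu\bigl(Q\,\triangle\,(Q-h)\bigr)\le C\,17^{i-j}\mu(Q).
\]

Suppose that $j<i$. The set $(Q-h)\cap S$ meets at most four squares $Q'$ of side $4^j$. The ancestors of $Q$ and $Q'$ of side $4^{\min(i,L)}$ are neighbors. Each further subdivision changes the ratio of the masses by a factor of at most $14$. So $\mu(Q')\le14^{i-j+1}\mu(Q)$, and
\[
\mu\bigl(Q\,\triangle\,(Q-h)\bigr)\le C\,14^{i-j}\mu(Q).
\]

Apply these estimates to $Q^+$ and $Q^-$ in the definition of $f_P$. We obtain
\[
\sum_j16^jF_j(h)\le C\,16^i\Bigl(\sum_{j\ge i}(16/17)^{j-i}+\sum_{j<i}(14/16)^{i-j}\Bigr)\le C\|h\|^2.
\]
The case $h=0$ is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:vt}}\label{app:vt}

We may assume that $A_0(\Phi)$ is finite. Fix $a>N^dA_0(\Phi)$. Let $Y=\Phi(X(\varphi))+\sigma Z$, and choose decoders such that the error $\xi=(D_\sigma(Y)-X(\varphi))/\sigma$ satisfies
\[
\limsup_{\sigma\to0}\E\bigl[\|\xi\|^2\bigm|\varphi\bigr]\le a\qquad\text{for every }\varphi.
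\]
Given $M>0$, let $\Pi:\R^\Omega\to\R^\Omega$ be smooth, bounded, $1$-Lipschitz, and equal to the identity on the ball of radius $M$. Markov's inequality and Fatou's lemma for bounded functions give
\begin{equation}\label{eq:fatou}
\limsup_{\sigma\to0}\E\|\Pi(\xi)\|^2\le a,\qquad
\limsup_{\sigma\to0}\mathbb P(\|\xi\|\ge M)\le a/M^2.
\end{equation}

Regard $U_\alpha=\ip{\Pi(\xi)}{H_\alpha}$ as a function of $(\varphi,Y)$. Multiply it by the Gaussian density of $Y$ given $\varphi$. For fixed $Y$, the product is Lipschitz in $\varphi$, so its derivative along $\partial_\alpha$ integrates to zero over the torus. Integrating also in $Y$ and multiplying by $\sigma$, we get
\[
\E\ip{\Pi'(\xi)\,\partial_\alpha X}{H_\alpha}
=\E\bigl[U_\alpha\ip Z{\partial_\alpha\Phi(X)}\bigr]+\sigma\,\E\ip{\Pi(\xi)}{\partial_\alpha H_\alpha}.
\]
The left side is at least $b-2\sup\|\partial_\alpha X\|\cdot\mathbb P(\|\xi\|\ge M)$. The last term tends to zero with $\sigma$. By \eqref{eq:fatou} and Cauchy--Schwarz,
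\[
\liminf_{\sigma\to0}\bigl(\E U_\alpha^2\cdot\E\|\partial_\alpha\Phi(X)\|^2\bigr)^{1/2}\ge b-2a\sup\|\partial_\alpha X\|/M^2.
\]
Bessel's inequality gives $\sum_\alpha U_\alpha^2\le\|\Pi(\xi)\|^2$. Summing over $\alpha$, using \eqref{eq:fatou} and letting $M\to\infty$, we obtain
\[
a\ge b^2\sum_\alpha\frac1{\E\|\partial_\alpha\Phi(X)\|^2}.
\]
It remains to let $a$ decrease to $N^dA_0(\Phi)$. \qed

\end{document}
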